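\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wh}{\widehat}

\title{A Short Proof of the Nearly Minimax Optimal Bound\\ for Reward-free Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit reward-free reinforcement learning in an MDP with $S$ states, $A$ actions, horizon $H$, stationary transitions and total reward at most $1$. Zhang, Du and Ji showed that $O\big(\frac{SA}{\epsilon^2}(S+\log\frac1\delta)\,\mathrm{polylog}\frac{SAH}{\epsilon}\big)$ episodes of exploration suffice to plan $\epsilon$-optimally for every reward function. We give a short and self-contained proof of this theorem, with an efficient algorithm and two logarithmic factors. The algorithm gives every state-action pair a fixed number of fictitious transitions to an absorbing state. It explores by trying to reach that state in the resulting model, and it plans in the same model.

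The proof rests on one inequality: the relative entropy between the estimated and the true trajectory law, both subject to absorption, is at most a quarter of the estimated absorption probability. This inequality serves both phases. No stages, regret bounds, variance estimates or optimism arguments are needed.
\end{abstract}

\section{Introduction}

An agent in reinforcement learning (RL) often has to solve many tasks in one environment, and would like to explore that environment only once. Reward-free RL \citep{jin2020} models this situation. The agent first gathers trajectories without seeing any reward. It is then handed arbitrary reward functions and must find a good policy for each, with no further interaction.

When the total reward is normalized to $1$, the problem requires $\Omega(S^2A/\epsilon^2)$ episodes \citep{jin2020}. The first upper bounds were larger by powers of the horizon $H$. For stationary transitions, \citet{zdj2020} closed the gap up to logarithms with their algorithm SSTP.

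Their proof has several layers. The state-action pairs are sorted into about $\log(H/\epsilon)$ classes, each with its own sample target and truncation level. Each class is found by regret minimization in an MDP enlarged by a visit counter, and the regret is bounded through a recursion on the $2^m$-th powers of the value functions. Planning needs a second auxiliary MDP, a comparison of hard and soft truncation, Bernstein bonuses over a net of value vectors, and a total variance argument. We show that the theorem can be proved without these layers.

\subsection{Our Contribution}

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1)$. Algorithm~\ref{alg:main} explores for
\[
K=O\left(\frac{SA}{\epsilon^2}\left(S\ln\frac{2SAH}{\epsilon}+\ln\frac1\delta\right)\ln\frac{2H}{\epsilon}\right)
\]
episodes. With probability at least $1-\delta$, it then returns an $\epsilon$-optimal policy simultaneously for all non-negative reward functions with total reward at most $1$. It uses $O(S^2AH)$ arithmetic operations per episode and per reward function.
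\end{theorem}

This gives Theorem~1 of \citet{zdj2020} at full strength, with a simpler algorithm in place of SSTP. There is no restriction on $\epsilon$, and the logarithmic factors do not involve $\delta$. The initial distribution is unknown, and the output policy is deterministic and Markov. Rewards may depend on the step and on the data, and their total needs to be bounded only on trajectories that can actually occur.

The proof is in Section~\ref{sec:proofs}. It uses three textbook facts, each proved in a few lines in Appendix~\ref{app:tech}, and no result from the RL literature.

\section{Related Work}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llcc}
\toprule
\textbf{Algorithm} & \textbf{Episodes} & \textbf{Log $H$} & \textbf{Variance analysis}\\
\midrule
RF-Express \citep{menard2021} & $\widetilde O\big(\frac{HSA}{\epsilon^2}(S+\ln\frac1\delta)\big)$ & No & Yes\\
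SSTP \citep{zdj2020} & $\widetilde O\big(\frac{SA}{\epsilon^2}(S+\ln\frac1\delta)\big)$ & Yes & Yes\\
Algorithm~\ref{alg:main} & $\widetilde O\big(\frac{SA}{\epsilon^2}(S+\ln\frac1\delta)\big)$ & Yes & No\\
\bottomrule
\end{tabular}
\caption{Reward-free bounds with total reward scaled to $1$; $\widetilde O$ hides logarithmic factors. RF-Express assumes rewards in $[0,1/H]$ and allows step-dependent transitions. The last column records whether the proof tracks variances of value functions.}
\label{tab:compare}
\end{table}

\paragraph{Reward-Free RL.}
\citet{kaufmann2021} and \citet{menard2021} improved the bound of \citet{jin2020}; see Table~\ref{tab:compare}. For step-dependent transitions the remaining factor $H$ is necessary \citep{ridel2026}. For linear mixture MDPs of dimension $d$, \citet{zzg2023} need $\widetilde O(d^2/\epsilon^2)$ episodes. This does not give Theorem~\ref{thm:main}, since a tabular model has $d=S^2A$. The only earlier proof of the tabular bound that we know of is that of \citet{zdj2020}.

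\paragraph{Dependency on $H$.}
For a fixed reward, \citet{wang2020} and \citet{zjd2021} obtained bounds logarithmic in $H$; see \citet{zhou2026} for regret bounds free of $H$. \citet{wang2024} reach logarithmic dependence by maximum likelihood and Hellinger distances. Their analysis tracks variances, and its tabular case has higher powers of $S$ and $A$.

\paragraph{Origins of the Ideas.}
Fictitious transitions to an attractive absorbing state are the optimistic initial model of \citet{szita2008}, a relative of R-max \citep{brafman2002}. Absorption at a rate that depends on the visit count is the soft truncation that \citet{zdj2020} use for planning. We use it for exploration as well. Bonuses of order $1/n$ are due to \citet{menard2021}. They point out that, by the chain rule, such bonuses bound the relative entropy between trajectory laws, although their proof goes through Bernstein's inequality.

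The closest statement to our Lemma~\ref{lem:compare} is Lemma~6 of \citet{huang2026}, on low-rank MDPs with known rewards. They mark a trajectory at random at uncertain pairs, and control the squared Hellinger distance between trajectory laws by the probability of a mark. They then bound this probability by expected sums over the $H$ steps, and their rate keeps a factor $H$ after scaling, as it must in their setting. The step we add is to apply the divergence bound to the absorption event itself. The true and estimated absorption probabilities then agree up to a constant factor, so we never pass to an untruncated sum.

\section{Preliminaries}

\paragraph{Notations.}
We write $[N]=\{1,\dots,N\}$, and $x$ for a state-action pair. For distributions $p,q$ on a finite set, $\KL(p\|q)=\sum_{i:p_i>0}p_i\ln(p_i/q_i)\in[0,\infty]$.

\paragraph{Episodic Reinforcement Learning.}
The state space $\cS$ has size $S$ and the action space $\cA$ has size $A$. The kernel $P$ and the initial distribution $\mu$ are unknown. A policy $\pi$ is a sequence of maps $\pi_h:\cS\to\cA$, $h\in[H]$. It generates an episode by $s_1\sim\mu$, $a_h=\pi_h(s_h)$ and $s_{h+1}\sim P(\cdot|s_h,a_h)$, and $\E^\pi$ denotes the expectation over this episode. A reward function $r$ is a sequence of maps $r_h:\cS\times\cA\to\mathbb R$. The return is $R=\sum_{h=1}^H r_h(s_h,a_h)$, and the value of $\pi$ is $V^\pi=\E^\pi R$. We call $\pi$ $\epsilon$-optimal if $V^\pi\ge\max_{\pi'}V^{\pi'}-\epsilon$.

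\begin{assumption}[Bounded Total Reward]\label{ass:reward}
Each $r_h$ is non-negative, and under every policy $R\le1$ almost surely.
\end{assumption}

Random rewards, drawn from distributions indexed by $(h,s_h,a_h)$, are covered by passing to their means. The means inherit the assumption, because their sum is the conditional expectation of the total reward given the states and actions.

\paragraph{Reward-Free Reinforcement Learning.}
In the sampling phase the agent runs $K$ episodes with policies $\pi^1,\dots,\pi^K$ of its choice. In the planning phase it receives any $r$ satisfying Assumption~\ref{ass:reward} and must output an $\epsilon$-optimal policy.

\paragraph{Dataset.}
Episode $k$ yields the transitions $(s_h^k,a_h^k,s_{h+1}^k)$, $h\in[H]$. For $k\in[K+1]$, let $n_k(x,s')$ count the transitions from $x$ to $s'$ in the first $k-1$ episodes, and let $n_k(x)=\sum_{s'}n_k(x,s')$.

\section{Technique Overview}

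\subsection{Planning Phase}

\paragraph{Two auxiliary MDPs.}
Add an absorbing state $\bot$, and pretend that each pair $x\in\cS\times\cA$ has been tried $\beta$ extra times, always leading to $\bot$. The integer $\beta\geq 1$ is fixed in \eqref{eq:param} below. This gives an empirical kernel $\wh P_k$, which we compare with the true kernel absorbed at the same rate, $P_k$. For $s'\in\cS$,
\begin{gather*}
\wh P_k(s'|x)=\frac{n_k(x,s')}{n_k(x)+\beta},\qquad
P_k(s'|x)=\frac{n_k(x)\,P(s'|x)}{n_k(x)+\beta},\\
\wh P_k(\bot|x)=P_k(\bot|x)=b_k(x):=\frac{\beta}{n_k(x)+\beta}.
\end{gather*}
At $\bot$, all rewards and $b_k$ are defined to be zero, and the action is irrelevant.

Let $\wh\PP_k^\pi$ and $\PP_k^\pi$ be the laws of an episode of $\pi$ under these two kernels, with expectations $\wh\E_k^\pi$ and $\E_k^\pi$. Here the data are held fixed. Both laws start from the true $\mu$, which is used only in the analysis. The absorption probabilities are
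\[
\wh W_k^\pi=\wh\PP_k^\pi[s_{H+1}=\bot],\qquad W_k^\pi=\PP_k^\pi[s_{H+1}=\bot].
\]
A trajectory enters $\bot$ at most once, so summing over the step at which it does gives
\begin{equation}\label{eq:What}
\wh W_k^\pi=\wh\E_k^\pi\sum_{h=1}^H b_k(s_h,a_h).
\end{equation}
To sample from $\PP_k^\pi$, run $\pi$ in the true MDP, toss a coin with success probability $b_k(s_h,a_h)$ after each action, and replace all states after the first success by $\bot$. We call this \emph{the coupling}. It shows that
\begin{equation}\label{eq:W}
W_k^\pi=\E^\pi\Big[1-\prod_{h=1}^H\big(1-b_k(s_h,a_h)\big)\Big].
\end{equation}

\paragraph{A sufficient condition.}
An empirical distribution of $n$ samples has relative entropy about $S/n$ or less from the truth. So for $\beta$ slightly larger than $S$ we expect
\begin{equation}\label{eq:accurate}
\KL\big(\wh P_k(\cdot|x)\,\big\|\,P_k(\cdot|x)\big)\le\tfrac14\,b_k(x)\qquad\text{for all }x\in\cS\times\cA.
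\end{equation}
By \eqref{eq:What}, these errors add up along an episode to at most $\wh W_k^\pi/4$, however large $H$ is. Thus the absorption probability bounds both the estimation error and the reward lost by absorption, and we only need it to be small.

\begin{condition}\label{cond}
Inequality \eqref{eq:accurate} holds for $k=K+1$, and $W_{K+1}^\pi\le\epsilon^2/36$ for every policy $\pi$.
\end{condition}

\subsection{Sampling Phase}

The same relative entropy bound forces $W_k^\pi$ and $\wh W_k^\pi$ to agree within a constant factor. A policy that maximizes $\wh W_k^\pi$ therefore maximizes $W_k^\pi$ up to a constant, and this takes the place of a regret bound. Moreover, an episode that is likely to be absorbed must raise the potential $\sum_x\ln(n_k(x)+\beta)$, which can grow only logarithmically. A single episode may visit a poorly known pair $H$ times, the obstacle identified by \citet{zdj2020}. This does no harm here, since that episode can still be absorbed only once.

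\section{Algorithm and Proofs}\label{sec:proofs}

Let $c=1620/\epsilon^2$ and set
\begin{equation}\label{eq:param}
T=\big\lceil 2c\ln(4cH)\big\rceil,\qquad
\beta=\big\lceil 16S\ln(16SATH)+8\ln(2/\delta)\big\rceil,\qquad
K=SA\beta T .
\end{equation}

For a reward function $g$, the routine $\textsc{Plan}(k,g)$ is ordinary backward induction in $\wh P_k$. Starting from $U_{H+1}=0$, it computes
\[
U_h(s)=\max_{a\in\cA}\Big\{g_h(s,a)+\sum_{s'\in\cS}\wh P_k(s'|s,a)\,U_{h+1}(s')\Big\},\qquad s\in\cS,\quad h=H,\dots,1,
\]
and returns the maximizing actions, with ties broken in a fixed order. The resulting policy is optimal from every initial state. Hence it maximizes $\wh\E_k^\pi\sum_h g_h(s_h,a_h)$ without knowledge of $\mu$.

\begin{algorithm}[ht]
\caption{Sampling and Planning with Fictitious Absorption}\label{alg:main}
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
\State Run $\pi^k=\textsc{Plan}(k,b_k)$ for one episode and update the counts.
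\EndFor
\State Given a reward function $r$, return $\wh\pi=\textsc{Plan}(K+1,r)$.
\end{algorithmic}
\end{algorithm}

In line 2 the reward is $b_k$ at every step, so by \eqref{eq:What} the policy $\pi^k$ maximizes $\wh W_k^\pi$. There is one main lemma for each phase.

\begin{lemma}\label{lem:sample}
With probability at least $1-\delta$, the data collected by Algorithm~\ref{alg:main} satisfy Condition~\ref{cond}.
\end{lemma}

\begin{lemma}\label{lem:plan}
Under Condition~\ref{cond}, $\textsc{Plan}(K+1,r)$ is $\epsilon$-optimal for every $r$ satisfying Assumption~\ref{ass:reward}.
\end{lemma}

These two lemmas give Theorem~\ref{thm:main}, because $T=O(\epsilon^{-2}\ln(2H/\epsilon))$, $\beta=O(S\ln(2SAH/\epsilon)+\ln(1/\delta))$, and a call to \textsc{Plan} costs $O(S^2AH)$ operations. Both rest on the following comparison.

\begin{lemma}\label{lem:compare}
Suppose \eqref{eq:accurate} holds for $k$. Let $\pi$ be a policy, and let $f$ be a function of the trajectory with $0\le f\le1$ almost surely under $\PP_k^\pi$. Then $\wh\E_k^\pi f\in[0,1]$ and
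\begin{equation}\label{eq:compare}
\Big|\sqrt{\wh\E_k^\pi f}-\sqrt{\E_k^\pi f}\Big|\le\tfrac12\sqrt{\wh W_k^\pi}.
\end{equation}
In particular,
\begin{equation}\label{eq:twosided}
\tfrac14\wh W_k^\pi\le W_k^\pi\le\tfrac94\wh W_k^\pi .
\end{equation}
\end{lemma}

\begin{proof}
The two laws share the initial distribution and the policy, so the log-likelihood ratio of a trajectory is the sum of those of its transitions. The two kernels agree at $\bot$. Taking expectations and using \eqref{eq:accurate} and \eqref{eq:What},
\[
\KL\big(\wh\PP_k^\pi\,\big\|\,\PP_k^\pi\big)
=\wh\E_k^\pi\sum_{h=1}^H\KL\big(\wh P_k(\cdot|s_h,a_h)\,\big\|\,P_k(\cdot|s_h,a_h)\big)
\le\tfrac14\,\wh\E_k^\pi\sum_{h=1}^H b_k(s_h,a_h)=\tfrac14\wh W_k^\pi .
\]
Lemma~\ref{lem:hellinger} now gives the first claim. Taking $f$ to be the indicator of $\{s_{H+1}=\bot\}$ gives $\frac12(\wh W_k^\pi)^{1/2}\le (W_k^\pi)^{1/2}\le\frac32(\wh W_k^\pi)^{1/2}$, which is \eqref{eq:twosided}.
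\end{proof}

\subsection{Sampling Phase: Proof of Lemma~\ref{lem:sample}}

\paragraph{Step 1: the models are accurate.}
For each pair $x$, draw $KH$ independent samples from $P(\cdot|x)$ in advance, and use the $j$-th as the outcome of the $j$-th visit to $x$. This does not change the law of the interaction. Let $\wh p_{x,n}$ be the empirical distribution of the first $n$ samples. By Lemma~\ref{lem:types}, we have $n\,\KL(\wh p_{x,n}\|P(\cdot|x))\le\beta/4$ for all $x$ and all $n\in[KH]$, except with probability at most
\[
SA(1+KH)^Se^{-\beta/4}\le SA\,(16S^2ATH)^Se^{-\beta/8}\le(16SATH)^{2S}e^{-\beta/8}\le\delta/2 .
\]
The first inequality uses $1+KH\le2SA\beta TH$ and $\beta\le8Se^{\beta/(8S)}$, and the second uses $SA\le(16A)^S$. Outside the exceptional event, if $n=n_k(x)\ge1$ then
\[
\KL\big(\wh P_k(\cdot|x)\,\big\|\,P_k(\cdot|x)\big)=\frac{n}{n+\beta}\,\KL\big(\wh p_{x,n}\,\big\|\,P(\cdot|x)\big)\le\tfrac14\,b_k(x).
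\]
If $n_k(x)=0$, the two kernels coincide at $x$. So with probability at least $1-\delta/2$, \eqref{eq:accurate} holds for all $k\in[K+1]$.

\paragraph{Step 2: the executed policies are rarely absorbed.}
Let $X_k=1-\prod_{h}(1-b_k(s_h^k,a_h^k))\in[0,1]$. By \eqref{eq:W}, its conditional mean given the first $k-1$ episodes is $W_k^{\pi^k}$. Let $m_k(x)=n_{k+1}(x)-n_k(x)$. Since $\beta\ge1$ and $\min\{1,u\}\le2\ln(1+u)$ for $u\ge0$,
\[
X_k\le\min\Big\{1,\sum_x\frac{\beta\,m_k(x)}{n_k(x)+\beta}\Big\}
\le\beta\sum_x\min\Big\{1,\frac{m_k(x)}{n_k(x)+\beta}\Big\}
\le2\beta\sum_x\ln\frac{n_{k+1}(x)+\beta}{n_k(x)+\beta}.
\]
The right side telescopes in $k$. Since $\sum_xn_{K+1}(x)=KH=SA\beta TH$, concavity of the logarithm gives
\[
\sum_{k=1}^KX_k\le2\beta\sum_x\ln\Big(1+\frac{n_{K+1}(x)}{\beta}\Big)\le2SA\beta\ln(1+TH).
\]
By Lemma~\ref{lem:martingale} and $2\ln(2/\delta)\le\beta/4$, with probability at least $1-\delta/2$,
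\begin{equation}\label{eq:sum}
\sum_{k=1}^KW_k^{\pi^k}\le4SA\beta\ln(1+TH)+2\ln(2/\delta)\le5SA\beta\ln(1+TH).
\end{equation}

\paragraph{Step 3: every policy is rarely absorbed.}
With probability at least $1-\delta$, the conclusions of both steps hold. Assume they do, and let $\pi$ be any policy. As $b_k$ is pointwise non-increasing in $k$, \eqref{eq:W} shows that $W_k^\pi$ is non-increasing in $k$. By \eqref{eq:twosided} and the choice of $\pi^k$, for every $k\in[K]$,
\[
W_{K+1}^\pi\le W_k^\pi\le\tfrac94\wh W_k^\pi\le\tfrac94\wh W_k^{\pi^k}\le9\,W_k^{\pi^k}.
\]
Averaging over $k$ and using \eqref{eq:sum} gives $W_{K+1}^\pi\le45\ln(1+TH)/T$. By the choice of $T$,
\[
\ln(1+TH)\le\ln(2TH)=\ln(4cH)+\ln\frac{T}{2c}\le\frac{T}{2c}+\frac{T}{2c}=\frac Tc .
\]
Hence $W_{K+1}^\pi\le45/c=\epsilon^2/36$, and Condition~\ref{cond} holds. \qed

\subsection{Planning Phase: Proof of Lemma~\ref{lem:plan}}

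Let $k=K+1$, and fix $r$ and any policy $\pi$. In the coupling, the absorbed episode collects an initial segment of the rewards of the true episode, and collects all of them if no coin succeeds. By Assumption~\ref{ass:reward}, it follows that $0\le R\le1$ almost surely under $\PP_k^\pi$, and that
\[
0\le V^\pi-\E_k^\pi R\le W_k^\pi .
\]
So Lemma~\ref{lem:compare} applies to $f=R$. Since $|u-v|\le2|\sqrt u-\sqrt v|$ for $u,v\in[0,1]$, \eqref{eq:compare} and \eqref{eq:twosided} give
\[
\big|\wh\E_k^\pi R-\E_k^\pi R\big|\le\sqrt{\wh W_k^\pi}\le2\sqrt{W_k^\pi}.
\]
Therefore $|V^\pi-\wh\E_k^\pi R|\le3\sqrt{W_k^\pi}\le\epsilon/2$ for every $\pi$. The output $\wh\pi$ maximizes $\wh\E_k^\pi R$, so for every $\pi$,
\[
V^{\wh\pi}\ge\wh\E_k^{\wh\pi}R-\epsilon/2\ge\wh\E_k^{\pi}R-\epsilon/2\ge V^\pi-\epsilon .
\]
Thus $\wh\pi$ is $\epsilon$-optimal. \qed

\appendix
\section{Technical Lemmas}\label{app:tech}

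The following facts are standard. They are the bound of the Hellinger distance by relative entropy, the method of types \citep[Chapter~11]{cover2006}, and a multiplicative Chernoff bound for adapted sequences.

\begin{lemma}\label{lem:hellinger}
Let $p,q$ be distributions on a finite set with $\KL(p\|q)<\infty$, and let $0\le f\le1$ on the support of $q$. Then $\E_pf\in[0,1]$ and $|\sqrt{\E_pf}-\sqrt{\E_qf}|\le\sqrt{\KL(p\|q)}$.
\end{lemma}

\begin{proof}
The support of $q$ contains that of $p$, so we may restrict to it, and $\E_pf\in[0,1]$. Apply the triangle inequality to the vectors $(\sqrt{f_ip_i})_i$ and $(\sqrt{f_iq_i})_i$, and then use $f\le1$ and $2(1-\sqrt u)\le-\ln u$:
\[
\big(\sqrt{\E_pf}-\sqrt{\E_qf}\big)^2\le\sum_i(\sqrt{p_i}-\sqrt{q_i})^2
=\sum_{i:p_i>0}2p_i\big(1-\sqrt{q_i/p_i}\big)\le\KL(p\|q).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:types}
Draw $N$ independent samples from a distribution $p$ on $S$ points, and let $\wh p_n$ be the empirical distribution of the first $n$. For $t>0$, the probability that $n\,\KL(\wh p_n\|p)>t$ for some $n\in[N]$ is at most $(1+N)^Se^{-t}$.
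\end{lemma}

\begin{proof}
Fix a count vector $v\in\{0,\dots,N\}^S$ with sum $n\in[N]$, and let $q=v/n$. The probability under $p^{\otimes n}$ of any sequence with counts $v$ is $e^{-n\KL(q\|p)}$ times its probability under $q^{\otimes n}$. Hence $\Pr[\wh p_n=q]\le e^{-n\KL(q\|p)}$. Sum this over the at most $(1+N)^S$ vectors $v$ with $n\,\KL(q\|p)>t$.
\end{proof}

\begin{lemma}\label{lem:martingale}
Let $X_1,\dots,X_K\in[0,1]$ be adapted to a filtration $(\mathcal F_k)$, and let $w_k=\E[X_k|\mathcal F_{k-1}]$. With probability at least $1-\delta/2$, we have $\sum_kw_k\le2\sum_kX_k+2\ln(2/\delta)$.
\end{lemma}

\begin{proof}
Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\E[e^{-X_k}|\mathcal F_{k-1}]\le1-w_k/2\le e^{-w_k/2}$. Iterating gives $\E\exp\big(\sum_k(w_k/2-X_k)\big)\le1$, and the claim follows from Markov's inequality.
\end{proof}

\end{document}
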